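# GAUSSIAN SEQUENCES WITH BOUNDED SPECTRUM ARE INTERLEAVINGS OF FINITELY MANY I.I.D. SEQUENCES

Claude

*Autonomous unpublished manuscript*

Let $\{Y_i\}$ be a centered Gaussian sequence with unit variances whose covariance matrix has finite norm $\Lambda$ on $\ell^2$. It is proved that $\{Y_i\}$ can be coupled with finitely many i.i.d. standard normal sequences $Z^1,\dots,Z^L$, dependent on one another, so that almost surely $Y_i\in\{Z_i^1,\dots,Z_i^L\}$ for every $i$. The least possible $L$ lies between $\Lambda$ and an absolute multiple of $\Lambda$. A stationary Gaussian sequence therefore has such a representation if and only if it has a bounded spectral density. When $\Lambda<\infty$, an i.i.d. sequence can likewise be covered by copies of $\{Y_i\}$. The consequences include two-sided tail comparisons for monotone subadditive functionals, a tail inequality for Banach-valued sums without moment assumptions, and weak convergence of generalized empirical processes relative to $d_q$ under the Noether and Čibisov–O'Reilly conditions, whenever their covariances converge.

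*Key words and phrases.* Gaussian sequences, coupling, $m$-dependence, spread measures, generalized empirical processes.

**1. Introduction.** For uniform $[0,1]$ random variables $X_i$ and constants $C_i$, not all zero, the generalized empirical process is

$$U_N(t)=\Big(\sum_{i=1}^N C_i^2\Big)^{-1/2}\sum_{i=1}^N C_i\big(I_{[X_i\le t]}-t\big),\qquad 0\le t\le1. \tag{1.1}$$

It converges relative to $d_q$ if $U_N/q$ converges weakly in the Skorohod space. For independent observations and equal constants, Čibisov [3] and O'Reilly [19] determined the admissible functions $q$. Mehra and Rao [17] treated strong mixing sequences, with restrictions on $q$ and on the constants that depend on the mixing rate. Later results for equal constants are due to Shao and Yu [20] and to Dedecker, Kroll, Merlevède and Wendler [5]. For empirical processes of Gaussian sequences see also [1] and [4].

Mehra and Rao turned to strong mixing because a stationary Gaussian sequence is $\phi$-mixing only if it is $m$-dependent ([8], Theorem 17.3.2), which excludes even a first order autoregression. An $m$-dependent sequence needs no mixing estimates. It is the union of $m+1$ subsequences with independent terms, and so it inherits the inequalities of the independent theory. The object of this paper is to show that such a decomposition exists for many more Gaussian sequences, provided that it may depend on the observations.

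Call a random family $(X_i)$ an *interleaving of $L$ copies* of $(Z_i)$ if, on some probability space, there are $X,Z^1,\dots,Z^L$, each $Z^a$ distributed as $Z$, such that

$$X_i\in\{Z_i^1,\dots,Z_i^L\}\quad\text{for all } i,\ \text{almost surely}. \tag{1.2}$$

The copies may depend on one another. Theorem 4.1 says that a centered Gaussian family with unit variances is an interleaving of finitely many i.i.d. standard normal families exactly when its covariance operator is bounded. It also gives the number of copies up to an absolute factor. The theorem covers every stationary Gaussian ARMA sequence. It also covers sequences that are not strong mixing, such as a band-limited sequence with bounded spectral density, whose past determines its future.

The earlier comparisons of correlated and independent Gaussian variables closest to this one concern expectations. Products $\prod f_i(Y_i)$ are treated in [10] and [2], and variances of sums $\sum f_i(Y_i)$ in [6]. The relation (1.2) holds along each sample path and has no exceptional index. It is not a formal consequence of comparisons of moments, or even of all convex functions of sums (Remark 4.1(ii)). Hua, Song and Tudose [7] represent subgaussian vectors as sums of three Gaussian vectors. That representation is additive, whereas (1.2) is preserved by arbitrary nonlinear transformations of the coordinates.

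The proof uses the paving theorem of Marcus, Spielman and Srivastava [16] and the covering argument of Li [14] for spread measures. Li's argument needs bounds on joint density ratios, and these fail already for two correlated normal variables. The new part of the work is a partition of the sample into four random classes, each of which satisfies such bounds.

Section 2 contains the notation and the covering and counting lemmas. Section 3 constructs the partition, under a hypothesis that does not involve normality. The main results are in Section 4, and Section 5 applies them to the process (1.1).

**2. Covering and counting lemmas.** We write $[n]=\{1,\dots,n\}$. The symbol $|\cdot|$ denotes Euclidean length or cardinality, and $\|\cdot\|$ applied to a matrix is the operator norm. The restriction of $x$ to a set $T$ of indices is $x_T$, extended by zeros when it is multiplied by a matrix. The letter $K$ denotes an absolute constant and $K_d$ a constant depending only on $d$; both may change from line to line. All state spaces are Polish, so couplings with a common marginal can be realized on one probability space.

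Let $\mu=\bigotimes_{i\le n}\mu_i$ be a product probability measure, $X$ a random point of the same space, and $S$ a random subset of $[n]$. Adapting the notion of [22], we call $(S,X)$ *$M$-spread* if

$$P(T\subset S,\ X_T\in\mathcal D)\le M^{|T|}\mu_T(\mathcal D) \tag{2.1}$$

for all $T\subset[n]$ and all Borel sets $\mathcal D$. The first lemma is the version for general product spaces of Theorem 1.19 of Li [14]. The signed kernel and the use of independent repetitions are his.

LEMMA 2.1. *If $(S,X)$ is $M$-spread for an integer $M$, it can be coupled with $Z^1,\dots,Z^{2M}$, each of law $\mu$, so that almost surely $X_i\in\{Z_i^1,\dots,Z_i^{2M}\}$ for all $i\in S$.*

PROOF. Independent uniform labels split $S$ into $M$ sets, each of which is 1-spread. We may therefore take $M=1$.

Let $\mathcal A$ be a Borel set with $a=\mu(\mathcal A)>0$. The Hoeffding components of its indicator are

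$$\varphi_T(x)=\Big(\bigotimes_{i\in T}(\delta_{x_i}-\mu_i)\otimes\bigotimes_{i\notin T}\mu_i\Big)(\mathcal A).$$

Each depends only on $x_T$. Moreover $\varphi_\emptyset=a$ and $\sum_{T\ne\emptyset}\int\varphi_T^2\,d\mu=a(1-a)$.

For fixed $(S,x)$, form a signed product measure on pairs $(z,z')$. Its $i$th factor is $\mu_i\otimes\mu_i$ for $i\notin S$, and for $i\in S$ it is

$$\mu_i\otimes\mu_i-(\delta_{x_i}-\mu_i)\otimes(\delta_{x_i}-\mu_i)=\delta_{x_i}\otimes\mu_i+\mu_i\otimes\delta_{x_i}-\delta_{x_i}\otimes\delta_{x_i}.$$

This measure is carried by the pairs that cover $x$ on $S$. It gives $\mathcal A\times\mathcal A$ the mass $\sum_{T\subset S}(-1)^{|T|}\varphi_T(x)^2$. Hence two points of $\mathcal A$ cover $x$ on $S$ whenever $\sum_{\emptyset\ne T\subset S}\varphi_T(x)^2<a^2$. By (2.1) and Markov's inequality, $(S,X)$ satisfies this condition with probability at least $1-(1-a)/a$.

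Apply this to $r$ independent copies of $(S,X)$, which together are 1-spread relative to $\mu^{\otimes r}$. Take for $\mathcal A$ the set of $r$-tuples whose empirical measure is within Prohorov distance $\varepsilon$ of $\mu$. As $r\to\infty$ we have $a\to1$, and the empirical measure of the copies of $(S,X)$ tends to their law. A suitable outcome thus gives an empirical measure on the closed set

$$\{(S,x,z,z'):\ x_i\in\{z_i,z_i'\}\text{ for all }i\in S\}$$

whose three marginals are within $\varepsilon$ of the required ones. As $\varepsilon\to0$ along a sequence these measures are tight, and any limit point is the desired coupling. □

LEMMA 2.2. *If $\xi$ is a sum of i.i.d. variables bounded in absolute value by $b>0$, and $E\xi>0$, then $P(|\xi|\le b)\le K(b/E\xi)^{2/3}$.*

PROOF. We may assume that $E\xi\ge2b$ and $v=\operatorname{Var}\xi>0$. The probability is at most $4v/(E\xi)^2$ by Chebyshev's inequality, and at most $Kb/\sqrt v$ by the Berry–Esseen theorem. Take the geometric mean with weights $1/3$ and $2/3$. □

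The next lemma shows that a matrix with small entries has few minimal sets on which its bilinear form is large. Its bounds do not depend on $n$. Passing to a minimal dense set to obtain expansion is an idea of Komlós and Szemerédi [12]. Locating a set from a small part of it goes back to Kleitman and Winston [11].

LEMMA 2.3. *There are absolute constants $\eta_0>0$ and $K$ with the following property. Let $0<\eta\le\eta_0$, and let $B$ be a real $n\times n$ matrix with $|B_{ij}|\le\eta^{18}$ and $\|B\|\le2\eta^{-18}$. Then there is a family $\mathcal G$ of subsets of $[n]$, each with at least two elements, such that:*

(i) *each index belongs to at most $\eta^{-K\ell}$ members of size $\ell$;*

(ii) *if $T$ contains no member of $\mathcal G$, and the rows of $B$ indexed by $T$ form a matrix of norm at most 2, then*

$$|\langle y,Bz\rangle|\le\eta(|T|+|T'|)$$

*for every $T'\subset[n]$ and all $y,z\in[-1,1]^n$ supported by $T$ and $T'$ respectively.*

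PROOF. Put $\lambda=\eta^{18}$. Let $V$ be the disjoint union of a left and a right copy of $[n]$, and let

$$W=\begin{pmatrix}0&B\\B^{\mathsf T}&0\end{pmatrix}$$

act on $\mathbb R^V$. A vector $s\in\{0,\pm1\}^V$ with support $H$ of size $m\ge1$ is *dense* if

$$\langle s,Ws\rangle>\eta(2m-m^{9/10}).$$

It is *critical* if it is dense, none of its proper restrictions is dense, and the principal submatrix of $W$ on $H$ has norm at most 2. Let $\mathcal G$ consist of the left parts of the supports of critical vectors.

If the inequality in (ii) fails, it fails for sign vectors on $T$ and $T'$ with $\langle y,Bz\rangle>0$. Then $(y,z)$ is dense, and a minimal dense restriction of it is critical. This proves (ii).

Let $s$ be critical, with $\ell$ left points. Since $\eta m<\langle s,Ws\rangle\le\min\{2\lambda\ell m,\,4\sqrt{\ell m}\}$, we have

$$\ell>\tfrac12\eta^{-17},\qquad m\le16\eta^{-2}\ell. \tag{2.2}$$

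In particular $\ell\ge2$. If $J\subset H$ and $1\le j=|J|\le m/2$, minimality gives

$$\langle s_J,Ws_{H\setminus J}\rangle>\tfrac12\eta\big(j^{9/10}+(m-j)^{9/10}-m^{9/10}\big)\ge\tfrac1{20}\eta j^{9/10}. \tag{2.3}$$

We prove (i) in three steps.

*Step 1: growth of balls.* For $R\ge\eta^{-2}$, join $u,v\in V$ when $|W_{uv}|\ge R^{-3}$. This graph has degrees at most $R^6\|W\|^2\le4R^{24}$. Fix $u\in H$, and let $J_r$ be the ball of radius $r$ about $u$ in the subgraph induced on $H$.

Suppose that $j=|J_r|\le\min(R,m/2)$, and put $w=Ws_{J_r}$. Then $|w_v|\le R^{-2}$ on $H\setminus J_{r+1}$. Call $r$ *diffuse* if

$$\sum_{v\in H\setminus J_{r+1}}w_vs_v\ge\eta/40 .$$

If $r$ is not diffuse, (2.3) shows that the corresponding sum over $J_{r+1}\setminus J_r$ is at least $\eta j^{9/10}/40$. Since $|w_H|\le2\sqrt j$, the Schwarz inequality gives

$$|J_{r+1}\setminus J_r|\ge\eta^2R^{-1/5}j/6400 .$$

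So with $D_R=\lceil K\eta^{-2}R^{1/5}\log R\rceil$, there is an $r<D_R$ which is diffuse or satisfies $|J_r|>\min(R,m/2)$.

If $R>m/2$, no index is diffuse, because $mR^{-2}<2\eta^2<\eta/40$. Every ball of radius $D_R$ then contains more than half of $H$, and any two points of $H$ are within distance $2D_R$.

*Step 2: prediction from a sample.* Fix a left point $i\in H$, and put $k_0=\lceil\eta^6m\rceil$. By (2.2), $k_0\le2\eta^6m$. For $1\le k\le k_0$, let $v_1,\dots,v_k$ be independent and uniform on $H$, and set

$$\kappa=k/m,\qquad \zeta=\sum_{a\le k}s_{v_a}e_{v_a},$$

where the $e_v$ are the coordinate vectors. Then $|\zeta|^2\ge k$ and $E|\zeta|^2\le2k\le m$.

For $R\ge1/\kappa$, call *seeds* the points $i,v_1,\dots,v_k$ and all $v$ with $|(W\zeta)_v|\ge R^{-3}$. Let $\mathcal N_R$ be the set of points of $V$ within distance $2D_R$ of a seed. It is determined by $i$ and the signed sample, without further knowledge of $s$. There are at most $(2+4R^{24})|\zeta|^2$ seeds, so

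$$\log|\mathcal N_R|\le\log|\zeta|^2+K\eta^{-2}R^{1/4}. \tag{2.4}$$

We claim that for each $u\in H$,

$$P(u\notin\mathcal N_R)\le K(\kappa R)^{-2/3}. \tag{2.5}$$

For $R>m/2$ the probability is zero, since $i$ is a seed. Otherwise take $r$ from Step 1. If $|J_r|>R$, the sample misses $J_r$ with probability at most $e^{-\kappa R}$. If $r$ is diffuse, consider

$$\xi=\sum_{a\le k}w_{v_a}s_{v_a}I_{[v_a\notin J_{r+1}]}.$$

Its terms are bounded by $R^{-2}$, and its mean is at least $\kappa\eta/40$. When $u\notin\mathcal N_R$, the set $J_{r+1}$ contains no seed, so that $|\xi|=|\langle s_{J_r},W\zeta\rangle|\le R^{-2}$. Lemma 2.2 and the inequality $R\eta\ge1$ now give (2.5).

Let $p_k$ be the mixture, with weights $2^{-a-1}$ for $a\ge0$, of the uniform distributions on the sets $\mathcal N_{2^a/\kappa}$. Let $a(u)$ be the first $a$ for which this set contains $u$. By (2.4),

$$-\log p_k(u)\le\log|\zeta|^2+\beta(u),\qquad \beta(u)=K\eta^{-2}\big(2^{a(u)}/\kappa\big)^{1/4}.$$

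By (2.5), $E\beta(u)^2\le K\eta^{-4}\kappa^{-1/2}$. Jensen's inequality yields

$$-E\log p_k(u)\le\log m+K\eta^{-2}\big(m/\max(k,1)\big)^{1/4}. \tag{2.6}$$

This also holds for $k=0$, if we take $R=m$ and let $p_0$ be uniform on the ball of radius $2D_m$ about $i$ in $V$.

For $k=k_0$ there is a better prediction. The set $\mathcal N=\{v:|(W\zeta)_v|>\lambda\}$ has at most $4\lambda^{-4}|\zeta|^2$ points. The variable $s_u(W\zeta)_u$ is a sum of i.i.d. terms bounded by $\lambda$, and by (2.3) its mean is at least $\eta^7/20$. Hence $P(u\notin\mathcal N)\le K\eta^{22/3}$ by Lemma 2.2. Since now $E\beta(u)^2\le K\eta^{-7}$, we obtain $E[\beta(u)I_{[u\notin\mathcal N]}]\le K$. Let $p^*$ be the average of $p_{k_0}$ and the uniform distribution on $\mathcal N$, or $p_{k_0}$ itself if $\mathcal N$ is empty. Then

$$-E\log p^*(u)\le\log m+K\log(1/\eta). \tag{2.7}$$

*Step 3: counting.* Choose one critical vector for each member of $\mathcal G$ that contains $i$ and has size $\ell$. Suppose that $\nu\ge1$ of the chosen vectors have support of size $m$. Let $\mathbf s$ be uniform among these, and let $\sigma$ be a signed sample of size $k_0$ from $\mathbf s$. Writing Ent for Shannon entropy, we have

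$$\log\nu=\operatorname{Ent}(\sigma)-k_0\log m+\operatorname{Ent}(\mathbf s\mid\sigma).$$

Apply the chain rule and Gibbs' inequality, using (2.6) and allowing $\log2$ for each sign. With (2.2) this gives

$$\operatorname{Ent}(\sigma)-k_0\log m\le K\eta^{-2}m^{1/4}k_0^{3/4}\le K\eta^2m\le K\ell .$$

Next, $\mathbf s$ is determined by the left part $G$ of its support. The weights $\ell!\prod_{u\in G}p^*(u)$ sum to at most one over all sets $G$ of size $\ell$. By Gibbs' inequality, (2.7) and (2.2),

$$\operatorname{Ent}(\mathbf s\mid\sigma)\le\ell\log m-\log\ell!+K\ell\log(1/\eta)\le K\ell\log(1/\eta).$$

Thus $\nu\le\eta^{-K\ell}$. There are at most $16\eta^{-2}\ell$ values of $m$, and (i) follows. □

**3. Interleaving under a quadratic density bound.** In this section $A$ is a real symmetric matrix consisting of $n\times n$ blocks of size $d\times d$. Its diagonal blocks vanish, and $\|A\|\le1/4$.

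THEOREM 3.1. *Let $X=(X_1,\dots,X_n)$ take values in a product of Polish probability spaces $(\Omega_i,\mu_i)$. Let $M\ge1$, and let $h_i:\Omega_i\to\mathbb R^d$ be Borel functions with $\int e^{|h_i|^2}d\mu_i\le M$. Write $h=(h_i(x_i))_{i\le n}$, and suppose that for every $T\subset[n]$*

$$P(X_T\in dx_T)\le M^{|T|}\exp\langle h_T,Ah_T\rangle\,\mu_T(dx_T). \tag{3.1}$$

*Then $X$ is an interleaving of $L$ vectors of law $\bigotimes\mu_i$, where $L$ depends only on $d$ and $M$.*

Two lemmas are needed. Fix $t_0$, sufficiently large in terms of $d$ and $M$, and call $t_0,2t_0,4t_0,\dots$ the *levels*. A *marked point* is a pair $v=(i,t)$ of an index and a level $t=t(v)$. A *marked set* is a set of marked points with distinct indices. Given $h\in(\mathbb R^d)^n$, each index with $|h_i|\ge t_0$ is marked with the level $t$ for which $t\le|h_i|<2t$.

LEMMA 3.1. *There is a family $\mathcal H$ of marked sets, called circuits, each with at least two points, such that:*

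(i) *for every marked point $v$,*

$$\sum_{H\in\mathcal H,\ H\ni v}\ \prod_{w\in H\setminus\{v\}}e^{-t(w)^2/16}\le t(v)^2/16;$$

(ii) *for every $h$ and $T$, if $|h_i|\ge t_0$ on $T$ and the resulting marked set contains no circuit, then $\langle h_T,Ah_T\rangle\le K_d|T|$.*

PROOF. For $k,l\le d$, let $A^{kl}$ be the $n\times n$ matrix of the $(k,l)$ entries of the blocks. Its norm is at most one. Put

$$Q_{ij}=\max_{k,l}(A^{kl}_{ij})^2,\qquad \Gamma=Q+Q^2 .$$

Both matrices are symmetric, and the row sums of $\Gamma$ are at most $2d^4$. The circuits of the first kind are the pairs $\{(i,t),(i',t')\}$ with

$$i\ne i',\qquad t\ge t',\qquad \Gamma_{ii'}\ge t^{-2}(t')^{-216}. \tag{3.2}$$

Call an entry of $A^{kl}$ *$t$-strong* if its absolute value exceeds $t^{-54}$. Let $B^{kl}_t$ be obtained by replacing these entries by zeros. The removed part has absolute row and column sums at most $t^{54}$, so $\|B_t^{kl}\|\le2t^{54}$. Lemma 2.3 therefore applies with $\eta=t^{-3}$. The circuits of the second kind are the sets $G\times\{t\}$, where $G$ belongs to one of the $d^2$ families so obtained at level $t$.

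For $v=(i,t)$, the two kinds contribute to the sum in (i) at most

$$2d^4t^2\sum_{t'}(t')^{218}e^{-(t')^2/16}\qquad\text{and}\qquad d^2\sum_{\ell\ge2}t^{3K\ell}e^{-(\ell-1)t^2/16}.$$

Each is at most $t^2/32$ when $t_0$ is large.

For (ii), let $T_t$ be the part of $T$ at level $t$. By symmetry,

$$\langle h_T,Ah_T\rangle=\sum_t\langle h_{T_t},Az_t\rangle,\qquad z_t=h_{T_t}+2\sum_{t'<t}h_{T_{t'}}. \tag{3.3}$$

All entries of $h_{T_t}$ and $z_t$ are bounded by $2t$. For any $j\in[n]$, at most one $i\in T_t$ has $Q_{ij}>t^{-108}$, since two such indices would satisfy (3.2). The $t$-strong parts of the rows of $A^{kl}$ indexed by $T_t$ thus have disjoint supports, and they form a matrix of norm at most one. The corresponding rows of $B^{kl}_t$ form a matrix of norm at most 2. By Lemma 2.3(ii), the matrices $B_t^{kl}$ contribute at most

$$\sum_t8d^2|T|/t\le16d^2|T|/t_0$$

to (3.3).

It remains to bound the strong entries. Fix $j\in T$, of level $t_*$. List the indices $i_a\in T$ whose levels $t_a$ satisfy $t_a\ge t_*$ and $Q_{i_aj}>t_a^{-108}$. Their levels are distinct, so we may assume $t_1<t_2<\cdots$. Put $\psi_a=t_a\sqrt{Q_{i_aj}}$. The pair $i_1,j$ does not satisfy (3.2), and hence $\psi_1\le t_*^{-108}$. Neither does the pair $i_{a+1},i_a$, and hence

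$$t_a^{-108}Q_{i_{a+1}j}\le Q_{i_aj}Q_{i_{a+1}j}<t_{a+1}^{-2}t_a^{-216}.$$

So $\psi_{a+1}\le t_a^{-54}$, and $\sum_a\psi_a\le3/t_*$. The strong entries in column $j$ therefore contribute at most $8d^2t_*\sum_a\psi_a\le24d^2$ to (3.3). Summation over $j\in T$ completes the proof. □

*Clusters* are marked sets defined recursively. A single marked point is a cluster. If clusters have disjoint sets of indices, and some circuit consists of exactly one point from each of them, then their union is a cluster. The next estimate is the usual tree bound of cluster expansions (cf. [13]).

LEMMA 3.2. *For every marked point $v$,*

$$\sum_{C\ni v}\ \prod_{w\in C}e^{-t(w)^2/8}\le1,$$

*where the sum is over clusters.*

PROOF. The incidence graph between the points of a cluster and the circuits used to build it is a tree. Root it at $v$. Let $\Xi_r(v)$ be the sum of $\prod_{w\ne v}e^{-t(w)^2/8}$ over all such trees with at most $r$ generations of circuits. Then $\Xi_0=1$ and

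$$\Xi_{r+1}(v)\le\prod_{H\ni v}\Big(1+\prod_{w\in H\setminus\{v\}}e^{-t(w)^2/8}\,\Xi_r(w)\Big).$$

Induction and Lemma 3.1(i) give $\Xi_r(v)\le e^{t(v)^2/16}$ for all $r$. Multiplying by the weight of $v$ proves the lemma. □

PROOF OF THEOREM 3.1. Evaluate $h$ at $X$, and put $S_0=\{i:|h_i|<t_0\}$. Mark the other indices, and start with each as a cluster by itself. The *leader* of a cluster is its index with the largest $|h_i|$, ties being broken by index. As long as the marked leaders contain a circuit, take the first one in a fixed enumeration of $\mathcal H$ and merge the clusters that it meets.

The procedure terminates. Let $S_1$ be the set of final leaders. List each final cluster in decreasing order of $|h_i|$, beginning with its leader. Put the second, fourth, … indices in $S_2$, and the third, fifth, … in $S_3$. This gives a measurable partition of $[n]$. By Lemma 2.1, it suffices to show that each $(S_a,X)$ is spread, with a constant depending only on $d$ and $M$.

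For $S_0$, inequality (3.1) gives the constant $Me^{t_0^2/4}$. The set $S_1$ contains no circuit, so (3.1) and Lemma 3.1(ii) give the constant $Me^{K_d}$.

Now suppose that $T\subset S_a$, where $a=2$ or $3$. Let $U$ be the union of the final clusters that meet $T$. Sending each index of $T$ to its predecessor in the list of its cluster is an injection into $U\setminus T$ which does not decrease $|h_i|$. Therefore $|h_U|^2\le2|h_{U\setminus T}|^2$, and

$$\langle h_U,Ah_U\rangle\le\tfrac14|h_U|^2\le|h_{U\setminus T}|^2-\tfrac14|h_U|^2 . \tag{3.4}$$

Take a union bound over the possible marked sets $U$. For each of them apply (3.1) to $U$, use (3.4), and integrate the coordinates in $U\setminus T$. The result is

$$P(T\subset S_a,\ X_T\in\mathcal D)\le\int_{\mathcal D}\ \sum_U\ \prod_{w\in U}M^2e^{-t(w)^2/4}\ \mu_T(dx_T).$$

Here $U$ ranges over disjoint unions of clusters, each containing one of the marked points determined by $x_T$. We may assume that $M^2\le e^{t_0^2/8}$. Assign each cluster to its first index in $T$. Every index of $T$ then receives either no cluster or one cluster containing it. By Lemma 3.2, the sum is at most $2^{|T|}$. Hence $(S_2,X)$ and $(S_3,X)$ are 2-spread. □

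**4. Main results: interleaving of Gaussian sequences.** Let $Y=(Y_i)_{i\in I}$ be a finite or countable jointly Gaussian family, each $Y_i$ being standard normal in $\mathbb R^d$. Let $\Lambda$ be the supremum of the norms of the covariance matrices of its finite subfamilies. Let $Z=(Z_i)_{i\in I}$ be i.i.d. standard normal in $\mathbb R^d$.

For a real stationary sequence, $\Lambda<\infty$ exactly when there is a bounded spectral density. In that case $\Lambda$ is $2\pi$ times its essential supremum.

THEOREM 4.1. (i) *If $\Lambda<\infty$, then $Y$ is an interleaving of $L$ copies of $Z$, and $Z$ is an interleaving of $L$ copies of $Y$. The number $L$ depends only on $d$ and an upper bound for $\Lambda$. For $d=1$ one can take $L\le K\Lambda$. If $I=\mathbb Z$ and $Y$ is stationary, both couplings can be taken jointly stationary.*

(ii) *If $Y$ is an interleaving of $L$ copies of $Z$, then $\Lambda\le L$.*

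THEOREM 4.2. *Let $I=[n]$. There is a constant $K_0$, depending only on $d$ and an upper bound for $\Lambda$, such that*

$$P\Big(\Big\|\sum_i f_i(Y_i)\Big\|>K_0u\Big)\le K_0\,P\Big(\Big\|\sum_i f_i(Z_i)\Big\|>u\Big) \tag{4.1}$$

*for all $u>0$ and all Borel maps $f_i$ of $\mathbb R^d$ into a real separable Banach space. For $d=1$ one can take $K_0\le K\Lambda$.*

No centering, symmetry or integrability of the $f_i$ is assumed in (4.1).

REMARKS 4.1. (i) In general the copies in (1.2) cannot be mutually independent. If $d=1$ and $Y_1,Y_2$ have correlation $\rho>0$, then $P(Y_1>t,Y_2>t)=\exp\{-(1+o(1))t^2/(1+\rho)\}$. Independent copies would bound this probability by $L^2e^{-t^2}$.

(ii) The dependence on $d$ cannot be removed. Attach independent standard normal variables to the edges of a $d$-regular graph, and let $Y_i$ list those at the vertex $i$. Then $\Lambda=2$. Adjacent vertices share a coordinate, so they cannot be served by the same copy of $Z$. Thus $L$ is at least the chromatic number.

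For the Kneser graph of $k$-subsets of $[3k]$, the chromatic number is $k+2$ [15]. On the other hand, the $k$-subsets containing a uniformly chosen element form an independent set which includes each vertex with probability $1/3$. Averaging over this set, as in [9], gives $E\Phi(\sum f_i(Y_i))\le E\Phi(3\sum f_i(Z_i))$ for all centered $f_i$ and continuous convex $\Phi$. So even a comparison of all convex functions of sums does not by itself bound $L$.

(iii) The absolute constants produced by the proof are very large, and we have not tried to reduce them.

PROOFS. We begin with Theorem 4.1(ii). For finite $T$, (1.2) gives $|Y_T|^2\le\sum_a|Z_T^a|^2$. By Hölder's inequality,

$$Ee^{\theta|Y_T|^2}\le Ee^{\theta L|Z_T|^2}<\infty\qquad\text{for }0<\theta<1/(2L).$$

The largest eigenvalue of the covariance of $Y_T$ is therefore at most $L$.

For (i), first let $I$ be finite, and let $\Sigma$ be the covariance matrix. Suppose that $\|\Sigma-\mathrm{Id}\|\le1/8$. Since $\mathrm{Id}-\Sigma_T^{-1}\le\Sigma_T-\mathrm{Id}$, the density of $Y_T$ relative to the law of $Z_T$ is at most

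$$2^{d|T|/2}\exp\{\tfrac12\langle x_T,(\Sigma-\mathrm{Id})x_T\rangle\}.$$

Theorem 3.1 applies with $h_i(x)=x/2$, $A=2(\Sigma-\mathrm{Id})$ and $M=2^{d/2}$. In this case, then, $Y$ is an interleaving of $L_0=L_0(d)$ copies of $Z$.

To reduce to this case we use Corollary 1.5 and Theorem 6.1 of [16], which state the following.

(a) If $\sum u_iu_i^*=\mathrm{Id}$ and $|u_i|^2\le\delta$, then for each $r$ the vectors can be divided into $r$ classes, each satisfying $\|\sum u_iu_i^*\|\le(r^{-1/2}+\delta^{1/2})^2$. Adding short vectors extends this to $\sum u_iu_i^*\le\mathrm{Id}$.

(b) For each $\varepsilon>0$, the index set of a Hermitian matrix with zero diagonal can be divided into a number of classes depending only on $\varepsilon$, so that each principal submatrix has at most $\varepsilon$ times the original norm.

They yield a partition of $I$ into $r$ sets $J$ such that

$$\|\Sigma_J-\mathrm{Id}\|\le1/16. \tag{4.2}$$

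For $d=1$, apply (a) to vectors with Gram matrix $\Sigma/\Lambda$, using $\lceil\Lambda\rceil$ classes. Each class has covariance norm at most 4, and (b) with $\varepsilon=1/48$ gives (4.2) with $r\le K\Lambda$. For general $d$, write each matrix $(\Sigma-\mathrm{Id})^{kl}$ as $H_1+\sqrt{-1}\,H_2$, with $H_1,H_2$ Hermitian. Apply (b) to these $2d^2$ matrices with $\varepsilon=1/(32d^2\Lambda)$, and take the common refinement.

Each $Y_J$ is covered by $L_0$ copies of $Z_J$. Complete these by independent coordinates outside $J$. Then $Y$ is covered by $rL_0$ copies of $Z$.

For the opposite direction write $\Sigma_J=\mathrm{Id}+\Delta$. Let $\Theta,G,V$ be independent centered Gaussian vectors with covariances $\frac12\mathrm{Id}+\Delta$, $\mathrm{Id}$ and $\mathrm{Id}-2\Delta$. Then

$$\Theta+G/\sqrt2\ \overset{\mathcal L}{=}\ Y_J,\qquad \Theta+V/\sqrt2\ \overset{\mathcal L}{=}\ Z_J . \tag{4.3}$$

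Since $\|2\Delta\|\le1/8$, the vector $V$ is an interleaving of $L_0$ copies of $G$. Make this coupling independent of $\Theta$. By (4.3), $Z_J$ is an interleaving of $L_0$ copies of $Y_J$. Complete each of these to a copy of $Y$ by conditional sampling. Again $rL_0$ copies suffice.

For countable $I$, construct couplings on finite sets increasing to $I$, and complete every component to a full copy. The joint laws have fixed marginals and so are tight. For each $i$, the condition in (1.2) defines a closed set, and hence it holds under any limit law. In the stationary case, average the joint law over the shifts $0,\dots,k-1$ and take a limit point as $k\to\infty$. This proves Theorem 4.1.

For Theorem 4.2 we need the known variance inequality (cf. [6])

$$\operatorname{Var}\sum_i g_i(Y_i)\le\Lambda\sum_i\operatorname{Var}g_i(Y_i). \tag{4.4}$$

To verify it, let $P_i$ be the projection of the Gaussian Hilbert space of $Y$ onto the span of the coordinates of $Y_i$. Then $\sum P_i\le\Lambda\,\mathrm{Id}$. For $m\ge1$ we have $P_i^{\otimes m}\le P_i\otimes\mathrm{Id}$, and so

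$$\sum_iP_i^{\otimes m}\le\Lambda\,\mathrm{Id}. \tag{4.5}$$

The $m$th Wiener chaos kernel of $g_i(Y_i)$ lies in the range of $P_i^{\otimes m}$. This gives (4.4) on each chaos, and hence in general.

Write $F_J(x)=\sum_{i\in J}f_i(x_i)$ and $p=P(\|F_{[n]}(Z)\|>u)$. Fix a set $J$ of the partition (4.2), and cover $Y_J$ by $L_0$ copies $Z^a$ of $Z$. Let $Z'$ be a further copy and let $\varepsilon_i$ be random signs, all independent of each other and of the coupling. For any set $S$ determined by the coupling, Lévy's inequality for the signs gives

$$P\Big(\Big\|\sum_{i\in S}\varepsilon_i\big(f_i(Z_i^a)-f_i(Z_i')\big)\Big\|>2u\Big)\le2P\big(\|F_{[n]}(Z)-F_{[n]}(Z')\|>2u\big)\le4p. \tag{4.6}$$

Taking $S=J$ and using Fubini's theorem, we find a vector $b_J$ with

$$P(\|F_J(Z)-b_J\|>2u)\le4p. \tag{4.7}$$

Next divide $J$ according to the first copy that agrees with $Y_i$, and apply (4.6) to each part. This gives

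$$P\Big(\Big\|\sum_{i\in J}\varepsilon_i\big(f_i(Y_i)-f_i(Z_i')\big)\Big\|>2L_0u\Big)\le4L_0p. \tag{4.8}$$

Now realize $Y_J$ and $Z_J$ as in (4.3), and let $Y_J'=\Theta+G'/\sqrt2$, with $G'$ an independent copy of $G$. The law of $(Y_J,Y_J')$ is unchanged when any coordinates are exchanged between the two vectors. Put

$$v=4L_0u,\qquad \pi(\Theta)=P\big(\|F_J(Y)-F_J(Y')\|>v\mid\Theta\big).$$

Two applications of (4.8) show that $E\pi(\Theta)\le8L_0p$. We claim that

$$P\big(\|F_J(Y)-b_J\|>12v+2u\mid\Theta\big)\le200\pi(\Theta)+2P\big(\|F_J(Z)-b_J\|>2u\mid\Theta\big). \tag{4.9}$$

Fix $\Theta$ and work conditionally. We may assume that $\pi=\pi(\Theta)\le1/200$. Choose a vector $b$ with $P(\|F_J(Y)-b\|>v)\le\pi$. If $\|b-b_J\|\le11v+2u$, then (4.9) follows. Otherwise choose a linear functional $\chi$ of norm one with $\chi(b-b_J)>11v+2u$.

The variables $\xi_i=\chi(f_i(Y_i))$ are independent, and the $\xi_i'=\chi(f_i(Y_i'))$ are independent copies of them. Let $m_i$ be a median of $\xi_i$. Lévy's inequality gives $P(\max|\xi_i-\xi_i'|>v)\le2\pi$, and therefore

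$$\sum_iP(|\xi_i-m_i|>v)\le2\sum_iP(|\xi_i-\xi_i'|>v)\le8\pi .$$

Let $\theta_i$ and $\theta_i'$ be $\xi_i-m_i$ and $\xi_i'-m_i$ clipped to $[-v,v]$. Then $P(|\sum(\theta_i-\theta_i')|>v)\le17\pi<9/64$. If this sum had variance $s^2\ge4v^2$, its fourth moment would be at most $3s^4+4v^2s^2\le4s^4$. The Paley–Zygmund inequality would then make the same probability at least $9/64$. Hence $\sum\operatorname{Var}\theta_i\le2v^2$.

Define $\tilde\theta_i$ in the same way from $Z_i$. It has the conditional law of $\theta_i$, and (4.4) applied to $V$ gives $\operatorname{Var}\sum\tilde\theta_i\le4v^2$. Since $G$ and $V$ are independent, Chebyshev's inequality yields

$$P\big(|\chi(F_J(Y)-F_J(Z))|>10v\big)\le16\pi+6/100 .$$

With probability at least $1/2$, therefore, $\chi(F_J(Z))\ge\chi(b)-11v>\chi(b_J)+2u$. The right side of (4.9) is then at least one, which proves the claim.

By (4.7) and (4.9), $P(\|F_J(Y)-b_J\|>K_du)\le K_dp$. If $(4r+1)p<1$, then (4.7) and the definition of $p$ also give $\|\sum_Jb_J\|\le(2r+1)u$. Summation over the $r$ sets $J$ proves (4.1) with $K_0=K_dr$. If $(4r+1)p\ge1$, then (4.1) is trivial for $K_0\ge4r+1$. □

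The interleaving also controls functionals that are not sums. Let $\Psi$ assign a value in $[0,\infty]$ to each partial family $(x_i)_{i\in S}$, $S\subset I$, and suppose that it is Borel on full families. Call it *monotone subadditive* if restriction never increases it and $\Psi(x_{S\cup S'})\le\Psi(x_S)+\Psi(x_{S'})$ for disjoint $S,S'$. An example is the chromatic number of the graph in which $i$ and $j$ are joined when $(x_i,x_j)$ lies in a prescribed Borel set.

COROLLARY 4.1. *Let $\Lambda<\infty$, and let $L$ be as in Theorem 4.1. For every monotone subadditive $\Psi$ and every $u\ge0$,*

$$P(\Psi(Y)>Lu)\le L\,P(\Psi(Z)>u),\qquad P(\Psi(Z)>Lu)\le L\,P(\Psi(Y)>u).$$

*In particular, let $\mathcal J$ be a Borel family of subsets of $I$, closed under subsets and finite unions, and let $\mathcal D_i\subset\mathbb R^d$ be Borel sets. Then $\{i:Y_i\in\mathcal D_i\}\in\mathcal J$ almost surely if and only if $\{i:Z_i\in\mathcal D_i\}\in\mathcal J$ almost surely.*

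PROOF. Under the first coupling $\Psi(Y)\le\sum_a\Psi(Z^a)$, and the second coupling gives the same with the roles exchanged. For the last assertion, let $\Psi(x_S)$ be $0$ or $\infty$ according as $\{i\in S:x_i\in\mathcal D_i\}$ belongs to $\mathcal J$ or not. □

**5. Weak convergence relative to $d_q$.** For each $N$, let $(Y_{Ni})_{i\le N}$ be a Gaussian family as in Section 4, with $d$ fixed and covariance norms bounded by one finite $\Lambda$. Let $X_{Ni}=g(Y_{Ni})$, where $g$ is a fixed Borel function that makes these variables uniform on $[0,1]$. Define $U_N$ by (1.1) with constants $C_{Ni}$, and write $c_i=C_{Ni}(\sum_jC_{Nj}^2)^{-1/2}$. Let $U_N^*$ be the process with the same constants and i.i.d. uniform observations $X_i^*$.

Let $q$ be continuous, symmetric about $1/2$, and positive and nondecreasing on $(0,1/2]$. Ratios with denominator $q$ are set equal to zero at 0 and 1.

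THEOREM 5.1. (i) *For all $N$ and all $u>0$,*

$$P\big(\sup_t|U_N(t)|/q(t)>K_0u\big)\le K_0\,P\big(\sup_t|U_N^*(t)|/q(t)>u\big).$$

(ii) *Suppose that $\max_i|c_i|\to0$, that $EU_N(s)U_N(t)\to\sigma(s,t)$ for all $s,t$, and that*

$$\int_0^{1/2}t^{-1}\exp\{-\varepsilon q^2(t)/t\}\,dt<\infty\qquad\text{for every }\varepsilon>0. \tag{5.1}$$

*Then $U_N$ converges weakly relative to $d_q$ to a centered Gaussian process $U_0$ with covariance $\sigma$, and $U_0/q$ is almost surely continuous.*

REMARK 5.1. Condition (5.1) is necessary already for independent observations and equal constants ([3], [19]). Compared with Theorem 4.1 of [17], the observations are restricted to functions of Gaussian variables. In return, no mixing is assumed and no rate is required in $\max|c_i|\to0$.

PROOF. Inequality (4.1) extends to the supremum of the absolute values of countably many finite sums. Indeed, it applies to finitely many of them with the maximum norm, and both events increase to their limits. This proves (i). It also shows that, for tightness in (ii), it suffices to establish the following two facts for $U_N^*$.

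The first is asymptotic equicontinuity in probability. This holds whenever $\max|c_i|\to0$, since $U_N^*$ then converges to the Brownian bridge ([21], Chapter 3). The second is

$$\lim_{\theta\to0}\ \sup_N\ E\sup_{0<t\le\theta}|U_N^*(t)|/q(t)=0, \tag{5.2}$$

together with its counterpart at 1, which follows by symmetry.

To prove (5.2), put $t_j=2^{-j}$, $q_j=q(t_j)$ and $\lambda_j=q_j/\sqrt{t_j}$. By (5.1), $\sum_je^{-\varepsilon\lambda_j^2}<\infty$ for every $\varepsilon>0$. In particular $\lambda_*=\inf_{j\ge j_0}\lambda_j\to\infty$ as $j_0\to\infty$. By symmetrization it suffices to bound $E\sup_{j\ge j_0}M_j/q_j$, where

$$M_j=\sup_{t\le2t_j}\Big|\sum_i\varepsilon_ic_iI_{[X_i^*\le t]}\Big| .$$

For each $j$ we divide the indices into three groups.

The indices with $|c_i|>q_j$ contribute in expectation at most

$$\sum_i\ \sum_{j\ge j_0:\,q_j<|c_i|}2|c_i|t_j/q_j\le K\lambda_*^{-2}.$$

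The indices with $t_j/q_j<|c_i|\le q_j$ satisfy $\lambda_j^{-1}\le\min(|c_i|/\sqrt{t_j},\sqrt{t_j}/|c_i|)$. By Lévy's inequality, the second moments of their contributions to $M_j/q_j$ sum to at most

$$K\lambda_*^{-1}\sum_{i:\,c_i\ne0}c_i^2\sum_j\min\big(|c_i|/\sqrt{t_j},\ \sqrt{t_j}/|c_i|\big)\le K\lambda_*^{-1}.$$

The remaining indices have $|c_i|\le t_j/q_j$. By the inequalities of Lévy and Bernstein, their contribution to $M_j/q_j$ exceeds $u$ with probability at most $4\exp\{-u^2\lambda_j^2/(4+u)\}$. Integrated over $u\ge\varepsilon$ and summed over $j\ge j_0$, this tends to zero as $j_0\to\infty$. Thus (5.2) holds.

For the finite dimensional distributions, consider $\sum c_if(Y_{Ni})$ with $f$ fixed, bounded and centered. Its $m$th chaos kernel is $\phi=\sum c_ik_i$, where $k_i$ lies in the range of $P_i^{\otimes m}$ and $|k_i|=b_m$ does not depend on $i$ or $N$. For $1\le l<m$, regard $\phi$ as an operator from tensors of order $l$ to tensors of order $m-l$. By (4.5) and the Schwarz inequality, its operator norm is at most $\Lambda b_m\max|c_i|$, and its Hilbert–Schmidt norm is at most $\sqrt\Lambda\,b_m$. All its nontrivial contractions with itself therefore tend to zero. By (4.4), the tails of the chaos expansion are uniformly small in $L^2$.

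These two properties imply asymptotic normality along any subsequence on which the variance of each chaos converges ([18], Theorem 6.3.1). When $f$ is a linear combination of the functions $I_{[g\le t]}-t$, the limiting variance is determined by $\sigma$. So the finite dimensional distributions converge.

It follows that $U_N$ converges to a continuous Gaussian process $U_0$, and that $U_N/q$ converges on each interval $[\theta,1-\theta]$. By (5.2) and (4.1), the suprema of $|U_N|/q$ over the two end intervals tend to zero in probability as $\theta\to0$, uniformly in $N$. The same then holds for $U_0$, and almost surely so by monotonicity. This completes the proof. □

Almost sure bounds, such as laws of the iterated logarithm, transfer up to the factor $K_0$.

COROLLARY 5.1. *Let $(Y_i)_{i\ge1}$ be as in Section 4, with $\Lambda<\infty$. Let $\mathcal F$ be a countable class of real Borel functions, let $C_i$ be constants, and let $a_N>0$. If, for a constant $b$,*

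$$\limsup_{N\to\infty}\ a_N^{-1}\sup_{f\in\mathcal F}\Big|\sum_{i\le N}C_if(Z_i)\Big|\le b\quad\text{almost surely},$$

*then the same holds with $Y_i$ in place of $Z_i$ and $K_0b$ in place of $b$.*

PROOF. For $u>b$, apply the countable form of (4.1) to the supremum over $f\in\mathcal F$ and $N\ge N_0$. Let $N_0\to\infty$, and then let $u\downarrow b$. □
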